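# Optimal accuracy and cost of adjoint-free methods for ill-posed linear systems with inverse strongly monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu's parallel hybrid method for an ill-posed system of $N$ inverse strongly monotone equations evaluates the operators, but never their adjoints. We determine how well any such method can do for linear systems in an infinite-dimensional Hilbert space, with data noise $\delta\le 1$ and a normalized Hölder source condition of order $\nu$.

For $N\ge2$, the minimax error of randomized methods with $n$ parallel rounds has order $n^{-\theta/2}+\delta^{\theta/(\theta+2)}$, where $\theta=\min\{\nu,1\}$. For $\nu\le1$, its limit as $n\to\infty$ is exactly $\delta^{\nu/(\nu+2)}$. No order of smoothness gives a worst-case rate better than $\delta^{1/3}$. Hieu's method, stopped at a level depending on $\delta$ and the source condition, is order optimal in both accuracy and rounds. We also find the sharp orders for one equation and for commuting systems. They are better when $\nu<1$, and contain a logarithm at $\nu=1/2$.

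*Keywords:* hybrid method, ill-posed system, source condition, lower bound, parallel computation.

## 1. Introduction

Let $H$ be an infinite-dimensional separable real Hilbert space, and let $A_1,\dots,A_N:H\to H$ be $1$-inverse strongly monotone. We seek the minimum norm solution $x^\dagger$ of a consistent system
$$A_ix=f_i,\qquad i=1,\dots,N,\tag{1.1}$$
from data $g_i$ with $\|g_i-f_i\|\le\delta$. For linear operators, smoothness is measured by the usual source condition
$$x^\dagger=G^\nu w,\quad\|w\|\le1,\qquad G=\Big(\frac1N\sum_{i=1}^NA_i^*A_i\Big)^{1/2},\quad \nu>0.\tag{1.2}$$
Other monotonicity constants, initial guesses and bounds on $w$ reduce to these by scaling and translation.

Building on the hybrid projection methods of [6, 14] and the parallel scheme of Anh and Chung [1], Hieu [7, Corollary 3.2] proposed the following method, with $0<\mu<1$:
$$\begin{cases}
x_0=0,\\
i_n\in\arg\max_i\|A_ix_n-g_i\|,\quad a_n=A_{i_n}x_n-g_{i_n},\\
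C_n=\{v:\langle x_n-v,a_n\rangle\ge\mu\|a_n\|^2\},\\
Q_n=\{v:\langle v-x_n,x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}0.
\end{cases}\tag{1.3}$$
He proved strong convergence for exact data, without a rate. Pang [11] obtained the error $O(n^{-1/2})$ for methods of this type under a linear regularity assumption, which ill-posed systems do not satisfy.

When the adjoints $A_i^*$ are available, the optimal error after $n$ steps has order $n^{-\nu}+\delta^{\nu/(\nu+1)}$; see [5, 9]. The best studied method that avoids adjoints is Lavrentiev regularization. For one linear equation, Plato, Mathé and Hofmann [13] showed that it retains the rate $\delta^{\nu/(\nu+1)}$ under adjoint source conditions of order $\nu<1/2$, and studied the optimality of its rates. Neubauer [10] improved their estimate at $\nu=1/2$ and proved $O(\delta^{1/3})$ for $\nu>1/2$. The rates $O(\delta^{\nu/(\nu+2)})$, $\nu\le1$, follow from the variational source conditions of Hofmann, Kaltenbacher and Resmerita [8]; see also [12].

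These results concern particular methods. Dereziński, Epperly and Meyer [4] proved a lower bound for all transpose-free linear solvers, but their hard instances are random orthogonal matrices, which are not monotone.

In this paper we prove matching upper and lower bounds for all adjoint-free methods for the linear problem (1.1)–(1.2). The optimal orders in $\delta$ are as follows.

| | $\nu<\frac12$ | $\nu=\frac12$ | $\frac12<\nu<1$ | $\nu\ge1$ |
|---|---|---|---|---|
| With adjoints (classical) | $\delta^{\nu/(\nu+1)}$ | $\delta^{1/3}$ | $\delta^{\nu/(\nu+1)}$ | $\delta^{\nu/(\nu+1)}$ |
| Without; $N=1$ or commuting | $\delta^{\nu/(\nu+1)}$ | $(\delta\log\frac e\delta)^{1/3}$ | $\delta^{1/3}$ | $\delta^{1/3}$ |
| Without; $N\ge2$ | $\delta^{\nu/(\nu+2)}$ | $\delta^{1/5}$ | $\delta^{\nu/(\nu+2)}$ | $\delta^{1/3}$ |

The lower bounds allow exact operator values, exact resolvents, randomization and any fixed finite number of evaluations. The dimension of the hard instances grows with that number. This is unavoidable, since evaluating an operator on a whole basis determines its adjoint.

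The upper orders in $\delta$ are essentially the Lavrentiev rates above. To my knowledge, the following are new: the lower bounds for arbitrary methods, the exact minimax value, the separation between one equation and two, and the optimality of (1.3).

Section 2 defines the model and collects auxiliary facts. Section 3 analyses (1.3) and proves the minimax theorems.

## 2. Preliminaries

An operator $A$ is *$1$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ for all $x,y$. Equivalently, $I-2A$ is nonexpansive:
$$\big\|Ax-Ay-\tfrac12(x-y)\big\|\le\tfrac12\|x-y\|.\tag{2.1}$$
If $A$ is linear, then $\|A\|\le1$, $\|I-A\|\le1$ and $\|(tI+A)^{-1}\|\le1/t$ for $t>0$. In particular $0\le G\le I$.

An *instance* consists of linear $1$-inverse strongly monotone operators $A_i$, a vector $x^\dagger$ satisfying (1.2), and data with $\|g_i-A_ix^\dagger\|\le\delta$. Since $x^\dagger\perp\ker G$, it is the minimum norm solution for $f_i=A_ix^\dagger$.

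An *adjoint-free method with $n$ rounds* knows $N,\nu,\delta$ and the data. In each round it chooses finitely many pairs $(i,x)$, with $x\in H$ arbitrary, and receives the vectors $A_ix$. It then outputs any $\hat x\in H$. All choices may depend measurably on the data, the answers from earlier rounds and a random seed. The total number of evaluations is bounded by a number $L$, which may depend arbitrarily on the method and on $N,\nu,n,\delta$. Put
$$\mathcal E(n,\delta)=\inf_{\text{methods}}\ \sup_{\text{instances}}\mathbb E\|\hat x-x^\dagger\|,\qquad \mathcal E(\infty,\delta)=\inf_n\mathcal E(n,\delta).$$
We write $\mathcal E^c$ when the instances are restricted to commuting operators. Thus $\mathcal E^c\le\mathcal E$, with equality for $N=1$.

We say that *resolvents are allowed* if the method may also evaluate $(I+\sum_i r_iA_i)^{-1}x$ for any $r_i\ge0$. Constants in $\lesssim$ and $\asymp$ depend only on $\nu$, unless stated otherwise.

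**Lemma 2.1.** *If (1.2) holds and $\theta=\min\{\nu,1\}$, then $|\langle x^\dagger,v\rangle|\le\|v\|^{1-\theta}\|Gv\|^\theta$ for all $v\in H$.*

*Proof.* We have $|\langle x^\dagger,v\rangle|\le\|G^\nu v\|\le\|G^\theta v\|$. Apply Hölder's inequality to the spectral measure of $v$. ∎

**Lemma 2.2.** *Let $T$ be a positive semidefinite matrix, $k$ a vector and $\nu>0$. Then $\lambda\mapsto\langle(T+\lambda kk^*)^\nu k,k\rangle$ is nondecreasing on $[0,\infty)$.*

*Proof.* This function is the derivative of $\lambda\mapsto\operatorname{tr}(T+\lambda kk^*)^{\nu+1}/(\nu+1)$. The latter is convex, because $T\mapsto\operatorname{tr}F(T)$ is convex on symmetric matrices for every convex $F$; see [2]. ∎

We also use the standard sequential sampling of a Haar distributed orthogonal map $U$ on a Euclidean space $Y$; compare [4, Theorem 3.1]. Suppose that values $Ux$ and $U^*y$ are revealed one at a time, at adaptively chosen points. Let $V$ be the subspace on which $U$ is known, and let $W=UV$. By invariance of Haar measure and induction, $U:V^\perp\to W^\perp$ is, conditionally on the past, a uniformly distributed isometry. The process can therefore be realized as follows.

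* **(H1)** The $l$-th request of the form $Ux$ uses a new standard Gaussian vector $\Gamma_l\in Y$. If $x\notin V$, the normalized component of $x$ orthogonal to $V$ is sent to $P_{W^\perp}\Gamma_l/\|P_{W^\perp}\Gamma_l\|$. The new $W$ contains $Ux$ and lies in $W+\mathbb R\Gamma_l$.
* **(H2)** A request $U^*y$ is treated symmetrically, using independent randomness. The new $W$ is $W+\mathbb Ry$.

## 3. Main results

We begin with (1.3). In the first theorem the operators may be nonlinear.

**Theorem 3.1.** *Let the $A_i$ be $1$-inverse strongly monotone, and let $0<\theta\le1$, $0<\mu<1$ and $\delta\ge0$. Suppose that a solution $x^\dagger$ of (1.1) satisfies*
$$\langle x^\dagger,x^\dagger-x\rangle\le\|x^\dagger-x\|^{1-\theta}\max_i\|A_ix-f_i\|^\theta\qquad(x\in H).\tag{3.1}$$
*Put $\eta=(\delta/(1-\mu))^{1/(\theta+2)}$. Stop (1.3) at the first index $n_*$ with $\|a_{n_*}\|\le(1+\eta)\eta^{\theta+1}$, setting $n_*=\infty$ if there is none. Then the iteration is well defined up to $n_*$, and:*

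*(a) $\|x_n-x^\dagger\|\le4(\mu^2n)^{-\theta/2}$ for all integers $1\le n\le n_*$;*

*(b) if $n_*<\infty$, then $\|x_{n_*}-x^\dagger\|\le(1+\eta)\eta^\theta$;*

*(c) if $\delta>0$, then $n_*\le1+10(\mu\eta)^{-2}$.*

By Lemma 2.1, every instance satisfies (3.1) with $\theta=\min\{\nu,1\}$.

*Proof.* Write
$$\rho_n=\|x_n-x^\dagger\|,\quad r_n=\|a_n\|,\quad\sigma=\frac{\theta}{1+\theta},\quad \delta'=\frac{\delta}{1-\mu},\quad t=\eta^{\theta+1}.$$
Then $t^{2-\sigma}=\delta'\ge\delta$, and the stopping level is $t+\delta'$.

**Step 1.** *We have $x^\dagger\in Q_n$ for all $n\le n_*$.* This holds for $Q_0=H$. If $x^\dagger\in Q_n$, then (3.1) gives
$$\rho_n^2\le\langle x^\dagger,x^\dagger-x_n\rangle\le\rho_n^{1-\theta}(r_n+\delta)^\theta,\qquad\text{so}\qquad\rho_n\le(r_n+\delta)^\sigma.\tag{3.2}$$
By (2.1), $\|a_n-\frac12(x_n-x^\dagger)\|\le\frac12\rho_n+\delta$. Squaring yields
$$\langle a_n,x_n-x^\dagger\rangle\ge r_n^2-\delta\rho_n-\delta^2.\tag{3.3}$$
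If $n<n_*$, then $r_n>t+\delta'$, and hence
$$r_n^2-\delta'^2=(r_n-\delta')(r_n+\delta')\ge t^{2-\sigma}(r_n+\delta')^\sigma\ge\delta'\rho_n.$$
It follows that $(1-\mu)r_n^2\ge\delta\rho_n+\delta^2$, so (3.3) gives $x^\dagger\in C_n$. Thus $x_{n+1}$ exists. The variational characterization of the projection gives $x^\dagger\in Q_{n+1}$.

**Step 2.** *Proof of (b).* By (3.2) and $\sigma\le\frac12$,
$$\rho_{n_*}\le(t+2\delta')^\sigma=\eta^\theta(1+2\eta)^\sigma\le(1+\eta)\eta^\theta.$$

**Step 3.** *Proof of (a).* As in [11], we derive a recursion for the gap
$$h_n=\tfrac12(\|x^\dagger\|^2-\|x_n\|^2)=\langle x^\dagger,x^\dagger-x_n\rangle-\tfrac12\rho_n^2.$$
By (3.2), $\frac12\rho_n^2\le h_n\le(r_n+\delta)^{2\sigma}$. For $n<n_*$, the inclusion $x_{n+1}\in C_n\cap Q_n$ gives
$$\|x_{n+1}\|^2-\|x_n\|^2\ge\|x_{n+1}-x_n\|^2\ge\mu^2r_n^2.$$
Since $r_n>\delta$, we obtain
$$h_n-h_{n+1}\ge\tfrac12\mu^2r_n^2\ge\tfrac18\mu^2h_n^{1+1/\theta}.\tag{3.4}$$
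As long as $h_{n+1}>0$, convexity of $h\mapsto h^{-1/\theta}$ gives $h_{n+1}^{-1/\theta}\ge h_n^{-1/\theta}+\mu^2/8$. Therefore $h_n\le(8/(\mu^2n))^\theta$, which implies (a).

**Step 4.** *Proof of (c).* Let $m=\lceil8(\mu\eta)^{-2}\rceil$. If $n_*>m$, then $h_m\le\eta^{2\theta}$. By (3.4), each later step lowers $h_n$ by at least $\frac12\mu^2\eta^{2\theta+2}$. Hence $n_*-m\le2(\mu\eta)^{-2}$. ∎

We turn to lower bounds. The next lemma reduces arbitrary randomized methods to Krylov subspaces. Reductions of this kind for one symmetric matrix appear in [3, 4]. We give a direct proof for several nonsymmetric operators and parallel rounds.

**Lemma 3.2.** *Let $((B_i),z,(b_i))$ be an instance on a finite-dimensional space $X$, with solution $z$ and data $b_i$. Let $X_0\subset\dots\subset X_n$ be subspaces such that $b_i\in X_0$ and $B_iX_j\subset X_{j+1}$ for all $i$ and $j<n$. Then*
$$\mathcal E(n,\delta)\ge\operatorname{dist}(z,X_n).$$
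*If the $B_i$ commute, the same holds for $\mathcal E^c$. If $X_0=X_n$, the bound also holds when resolvents are allowed.*

*Proof.* Fix a method using at most $L$ evaluations, and condition on its seed. Let $q=\dim X$, fix a unit vector $\xi\in\mathbb R^d$, and identify $Y=X\otimes\mathbb R^d$ with a subspace of $H$. For a Haar distributed $U$ on $Y$, define
$$A_i=U^*(B_i\otimes I)U,\qquad x^\dagger=U^*(z\otimes\xi),\qquad g_i=U^*(b_i\otimes\xi),$$
with $A_i=0$ on $Y^\perp$. This is an instance for every $U$, and the construction preserves commutativity. The action on $Y^\perp$ is known, so we may assume that the queries and the output lie in $Y$.

Sample $U$ by (H1) and (H2). Using an orthonormal basis $(\epsilon_a)$ of $X$, write $\Gamma_l=\sum_a\epsilon_a\otimes\gamma_{l,a}$. Set
$$F=\operatorname{span}\{\gamma_{l,a}:l\le L+1,\ a\le q\},\qquad Y_j=X_j\otimes\mathbb R^d+X\otimes F.$$
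The law of $F$ is rotation invariant, so $\mathbb E\|P_F\xi\|^2\le q(L+1)/d$.

We claim that $W\subset Y_j$ after $j$ rounds. Revealing the data by (H2) gives $W\subset Y_0$. In round $j+1$, first reveal $Ux$ for all the queries $x$ of that round. Each $\Gamma_l$ lies in $X\otimes F$, so (H1) keeps $W\subset Y_j$. Hence every vector $y=(B_i\otimes I)Ux$ lies in $Y_{j+1}$. Revealing the answers $U^*y$ by (H2) proves the claim.

Finally reveal $U\hat x$. By (H1), it lies in $Y_n$. Since $Y_n^\perp=X_n^\perp\otimes F^\perp$,
$$\|\hat x-x^\dagger\|\ge\operatorname{dist}(z,X_n)\,\|P_{F^\perp}\xi\|.$$
The last factor is at least its square, so its expectation is at least $1-q(L+1)/d$. Average over the seed, choose a $U$ for which the expected error is at least its mean, and let $d\to\infty$.

If $X_0=X_n$, this subspace is invariant under all the $B_i$. In finite dimensions it is then invariant under their resolvents, and the same proof applies. ∎

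For $0<\beta\le1$, a *$\beta$-block* consists of linear $1$-inverse strongly monotone operators $B_1,\dots,B_N$ on a finite-dimensional space $X$ and a unit vector $k$ such that
$$B_i^*k=\beta k\qquad(i=1,\dots,N).$$
Its *weight* is $\kappa=\|G^\nu k\|$, where $G$ is formed from the $B_i$. The weight is positive because $\langle B_ik,k\rangle=\beta$.

**Lemma 3.3.** *If a $\beta$-block of weight $\kappa$ exists, then:*

*(a) $\mathcal E(\infty,\delta)\ge\min\{\kappa,\delta/\beta\}$, even when resolvents are allowed;*

*(b) $\mathcal E(n,\delta)\ge(1-2\beta)^{n+1}\kappa$ for every $\delta\ge0$, provided $\beta<1/2$.*

*If $B_1=\dots=B_N$, both bounds hold for $\mathcal E^c$.*

*Proof.* **Step 1.** *Proof of (a).* Put $\tau=\min\{\kappa,\delta/\beta\}$ and $z=\tau\kappa^{-2}G^{2\nu}k$. Then $z$ satisfies (1.2), and $\langle z,k\rangle=\tau$. The data
$$b_i=B_iz-\beta\tau k$$
have noise at most $\delta$ and lie in $k^\perp$. This hyperplane is invariant under every $B_i$. Apply Lemma 3.2 with all $X_j=k^\perp$.

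**Step 2.** *A chain of blocks.* For (b), we use the classical device of a shift that uncovers one coordinate per round. Let $c=1-2\beta$ and $m>n$. On $\mathbb R^{m+1}$, let $Ze_j=e_{j+1}$ for $0\le j<m$ and $Ze_m=0$. On $X\otimes\mathbb R^{m+1}$, define
$$\widetilde B_i=B_i\otimes I+\tfrac c2\,kk^*\otimes(I-Z),\qquad\Pi=k^*\otimes I.$$
Let $J$ act as $Z$ on $k\otimes\mathbb R^{m+1}$ and as the identity on its orthogonal complement. From $k^*(I-2B_i)=ck^*$ we get
$$I-2\widetilde B_i=J\big((I-2B_i)\otimes I\big),\qquad\Pi\widetilde B_i=\tfrac12(I-cZ)\Pi.\tag{3.5}$$
Since $\|J\|\le1$, each $\widetilde B_i$ is $1$-inverse strongly monotone.

The values of $\widetilde B_i$ and $B_i\otimes I$ differ only in their components in $k\otimes\mathbb R^{m+1}$. Consequently,
$$\widetilde G^2=G^2\otimes I+kk^*\otimes\Lambda,\qquad\Lambda=\tfrac14(I-cZ)^*(I-cZ)-\beta^2I.$$
Here $\Lambda\ge0$, because $\|(I-cZ)p\|\ge(1-c)\|p\|$. Diagonalizing $\Lambda$ and applying Lemma 2.2 gives
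$$T:=\Pi\widetilde G^{2\nu}\Pi^*\ge\kappa^2I.$$

**Step 3.** *Proof of (b).* Let $p$ be the positive multiple of $\sum_{j=0}^mc^je_j$ with norm $\kappa$. Set $w=\widetilde G^\nu\Pi^*T^{-1}p$ and $z=\widetilde G^\nu w$. Then $\|w\|^2=\langle T^{-1}p,p\rangle\le1$ and $\Pi z=p$.

Take the exact data $b_i=\widetilde B_iz$ and the subspaces $X_j=\Pi^{-1}\operatorname{span}\{e_0,\dots,e_j\}$. Since $(I-cZ)p\in\mathbb Re_0$, identity (3.5) verifies the hypotheses of Lemma 3.2. Moreover,
$$\operatorname{dist}(z,X_n)^2=\kappa^2\,\frac{\sum_{j=n+1}^mc^{2j}}{\sum_{j=0}^mc^{2j}}\longrightarrow\kappa^2c^{2n+2}\qquad(m\to\infty).$$
This proves (b). If the $B_i$ are equal, so are the $\widetilde B_i$, which gives the last assertion. ∎

For $0<\beta\le1$, define
$$\omega(\beta)=\begin{cases}\beta^\nu,&\nu<1/2,\\ (\beta\log(e/\beta))^{1/2},&\nu=1/2,\\ \beta^{1/2},&\nu>1/2.\end{cases}$$
The function $\omega$ is increasing, $\omega(1)=1$, and $\omega(\beta)^2/\beta$ is nonincreasing.

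**Lemma 3.4.** *(a) For $N\ge2$ and $0<\beta\le1$, there is a $\beta$-block of weight $\beta^{\nu/2}$.*

*(b) For $N\ge1$ and $0<\beta\le1/4$, there is a $\beta$-block with equal operators and weight $\kappa\gtrsim\omega(\beta)$.*

*Proof.* Put $c=1-2\beta$ and $s=\sqrt{1-c^2}=2\sqrt{\beta(1-\beta)}$.

(a) Choose unit vectors $u_1,\dots,u_N\in\mathbb R^2$ with sum zero. On $\mathbb Rk\oplus\mathbb R^2$, define
$$B_i(tk+y)=\beta tk+\tfrac12(y-stu_i).$$
The map $I-2B_i$ sends $tk+y$ to $t(ck+su_i)$, so it is nonexpansive. Also $B_i^*k=\beta k$. The cross terms cancel on averaging, and
$$\frac1N\sum_i\|B_i(tk+y)\|^2=\beta t^2+\tfrac14\|y\|^2.$$
Hence $G^2k=\beta k$ and $\kappa=\beta^{\nu/2}$.

(b) Let $Se_j=e_{j+1}$ be the unilateral shift on $\ell^2$, and put
$$B=\tfrac12(I-S),\qquad k=s\sum_{j\ge0}c^je_j.$$
Then $\|k\|=1$ and $B^*k=\beta k$. Consider the unitary map $\Phi:\ell^2\to L^2(0,\pi)$ given by $\Phi e_j=\sqrt{2/\pi}\,\sin((j+1)t)$. It turns $G^2=B^*B=\frac14(2I-S-S^*)$ into multiplication by $\sin^2(t/2)$, and
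$$(\Phi k)(t)=\sqrt{\frac2\pi}\,\frac{s\sin t}{1-2c\cos t+c^2}.\tag{3.6}$$
For $2\beta\le t\le1$, the denominator equals $4\beta^2+4c\sin^2(t/2)\le2t^2$. Since $s^2\ge3\beta$,
$$\|G^\nu k\|^2\gtrsim\beta\int_{2\beta}^1t^{2\nu-2}\,dt\gtrsim\omega(\beta)^2.$$

Now let $P_m$ be the projection onto $\operatorname{span}\{k,e_0,\dots,e_m\}$. The compression of $B$ to this subspace, repeated $N$ times, is a $\beta$-block. The operators $P_mB^*P_mBP_m$ converge strongly to $B^*B$. By uniform polynomial approximation on $[0,1]$, the weights converge to $\|G^\nu k\|$. Take $m$ large. ∎

**Theorem 3.5.** *Let $N\ge2$, $\nu>0$ and $\theta=\min\{\nu,1\}$. For all $n\ge1$ and $0\le\delta\le1$,*
$$\mathcal E(n,\delta)\asymp n^{-\theta/2}+\delta^{\theta/(\theta+2)}.\tag{3.7}$$
*If $\nu\le1$, then*
$$\mathcal E(\infty,\delta)=\delta^{\nu/(\nu+2)}.\tag{3.8}$$
*The lower bounds for $\mathcal E(\infty,\delta)$ remain valid when resolvents are allowed.*

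*Proof.* **Step 1.** *Lower bounds.* For each $\beta\le1/4$, Lemma 3.4 supplies a block of weight $\gtrsim\beta^{\theta/2}$. We use part (a) if $\nu\le1$ and part (b) if $\nu>1$.

For $\beta=1/(4n+4)$ we have $(1-2\beta)^{n+1}\ge1/2$, so Lemma 3.3(b) gives $\mathcal E(n,\delta)\gtrsim n^{-\theta/2}$. For $\delta>0$, Lemma 3.3(a) with $\beta=\frac14\delta^{2/(\theta+2)}$ gives the other term of (3.7).

If $\nu\le1$, take instead $\beta=\delta^{2/(\nu+2)}$ in Lemma 3.4(a). Then $\kappa=\delta/\beta=\delta^{\nu/(\nu+2)}$, which is the lower bound in (3.8).

**Step 2.** *Upper bound in (3.7).* The point $x_{\min\{n,n_*\}}$ requires at most $n$ rounds. Apply Theorem 3.1 with $\mu=1/2$.

**Step 3.** *Upper bound in (3.8).* The case $\delta=0$ follows from (3.7). For $\delta>0$, put $\beta=\delta^{2/(\nu+2)}$ and $\gamma=2\beta/\nu$. Let $\bar A$ and $\bar g$ be the means of the $A_i$ and the $g_i$. Consider the Lavrentiev approximation $x=(\gamma I+\bar A)^{-1}\bar g$.

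Suppose that $v=x-x^\dagger\ne0$, and write $b=\|Gv\|^2/\|v\|^2$. We have
$$(\gamma I+\bar A)v=-\gamma x^\dagger+(\bar g-\bar Ax^\dagger),\qquad\langle\bar Av,v\rangle\ge\|Gv\|^2.$$
Taking the inner product with $v$ and using Lemma 2.1 gives
$$(\gamma+b)\|v\|\le\gamma b^{\nu/2}+\beta^{1+\nu/2}.$$
By concavity, $b^{\nu/2}\le\beta^{\nu/2}(1+(b-\beta)/\gamma)$. The right-hand side is therefore at most $(\gamma+b)\beta^{\nu/2}$. Thus $\|v\|\le\delta^{\nu/(\nu+2)}$.

Finally, $x$ is the fixed point of $y\mapsto(y-\bar Ay+\bar g)/(1+\gamma)$, a contraction with factor at most $1/(1+\gamma)$. Since $\|x\|\le2$, iterating from $0$ for $n$ rounds approximates $x$ within $2(1+\gamma)^{-n}$. ∎

Theorems 3.1 and 3.5 immediately give the following optimality statement.

**Corollary 3.6.** *Let $N\ge2$, $0<\delta\le1$ and $\theta=\min\{\nu,1\}$, and stop (1.3) as in Theorem 3.1.*

*(a) The worst-case error of $x_{\min\{n,n_*\}}$ is at most $C(\nu,\mu)\,\mathcal E(n,\delta)$.*

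*(b) If $\nu\le1$, the worst-case error of $x_{n_*}$ is at most*
$$(1+\eta)(1-\mu)^{-\nu/(\nu+2)}\,\mathcal E(\infty,\delta).$$
*The factor tends to $1$ as $\delta,\mu\to0$.*

*(c) Every adjoint-free method with worst-case error $O(\delta^{\theta/(\theta+2)})$ needs $\Omega(\delta^{-2/(\theta+2)})$ rounds. For fixed $\mu$, method (1.3) stops within $O(\delta^{-2/(\theta+2)})$ rounds.*

Next we show that the additional loss for systems with $\nu<1$ comes from noncommutativity.

**Theorem 3.7.** *Let $N\ge1$, $n\ge1$ and $0\le\delta\le1$. With constants depending only on $\nu$ and $N$,*
$$\mathcal E^c(n,\delta)\asymp\begin{cases}n^{-\nu}+\delta^{\nu/(\nu+1)},&0<\nu<1/2,\\ (\log(en)/n)^{1/2}+(\delta\log(e/\delta))^{1/3},&\nu=1/2,\\ n^{-1/2}+\delta^{1/3},&\nu>1/2.\end{cases}$$
*The terms in $\delta$ are read as $0$ at $\delta=0$. The lower bounds for $\mathcal E^c(\infty,\delta)$ remain valid when resolvents are allowed.*

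*Proof.* For $\delta>0$, define $\beta_\delta\in(0,1]$ by $\beta_\delta\,\omega(\beta_\delta)=\delta$. The assertion is equivalent to
$$\mathcal E^c(n,\delta)\asymp\omega(1/n)+\omega(\beta_\delta),$$
with the second term omitted if $\delta=0$. For $\nu=1/2$, the equivalence follows from $\omega(\beta_\delta)^3=\delta\log(e/\beta_\delta)$ and $\beta_\delta^{3/2}\le\delta\le\beta_\delta$.

**Step 1.** *Lower bounds.* Use the blocks of Lemma 3.4(b). Apply Lemma 3.3(b) with $\beta=1/(4n+4)$, and Lemma 3.3(a) with $\beta=\beta_\delta/4$.

**Step 2.** *If the $A_i$ commute, $\|v\|\le1$ and $\|A_i^*v\|\le\gamma$ for all $i$, where $0<\gamma\le1$, then $\|G^\nu v\|\lesssim\omega(\gamma)$.*

For $t>0$, put $J_i=t(tI+A_i)^{-1}$ and $y_i=J_iv/t$. Then $v=A_iy_i+ty_i$, and monotonicity gives
$$\|A_iy_i\|^2\le\langle A_iy_i,v\rangle=\langle y_i,A_i^*v\rangle\le\gamma/t.$$
Hence $\|v-J_iv\|\le\sqrt{\gamma/t}$ and $\|A_iJ_iv\|\le\sqrt{\gamma t}$. The $J_i$ are contractions commuting with all the $A_j$. Thus $v'=J_1\cdots J_Nv$ satisfies
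$$\|v-v'\|\le N\sqrt{\gamma/t},\qquad\|Gv'\|\le\sqrt{\gamma t}.$$
Let $E_t$ be the spectral projection of $G$ for $(t,1]$. Then $\|E_tv\|\le\|v-v'\|+\|Gv'\|/t\le(N+1)\sqrt{\gamma/t}$. Therefore
$$\|G^\nu v\|^2=2\nu\int_0^1t^{2\nu-1}\|E_tv\|^2dt\le\gamma^{2\nu}+2\nu(N+1)^2\gamma\int_\gamma^1t^{2\nu-2}dt\lesssim\omega(\gamma)^2.$$

**Step 3.** *Upper bounds.* Fix $m\ge1$ and start at $0$. For $i=1,\dots,N$ in turn, replace the current point $y_0$ by the mean of $y_0,\dots,y_{m-1}$, where
$$y_{j+1}=y_j-2(A_iy_j-g_i).$$
This takes $N(m-1)$ rounds. Stage $i$ multiplies the error by the contraction $K_i=\frac1m\sum_{j<m}(I-2A_i)^j$ and adds a vector of norm at most $(m-1)\delta$. With $K=K_N\cdots K_1$, we obtain
$$\|\hat x-x^\dagger\|\le\|KG^\nu\|+N(m-1)\delta.$$
Since $K_iA_i=(I-(I-2A_i)^m)/(2m)$, commutativity gives $\|KA_i\|\le1/m$. Applying Step 2 to $v=K^*u$ with $\|u\|=1$ yields $\|KG^\nu\|\lesssim\omega(1/m)$.

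Choose $m=\min\{1+\lfloor n/N\rfloor,\lceil1/\beta_\delta\rceil\}$, omitting the second entry if $\delta=0$. Then $N(m-1)\le n$ and $(m-1)\delta\le\omega(\beta_\delta)$. Also $\omega(1/m)\le\sqrt N\,\omega(1/n)+\omega(\beta_\delta)$, which completes the proof. ∎

The hard instances above depend on $\delta$. For the usual iterative methods, saturation already occurs on one fixed equation.

**Corollary 3.8.** *Let $A=\frac12(I-S)$ on $\ell^2$. There is a vector $x^\dagger\in\bigcap_{\nu>0}\operatorname{Ran}G^\nu$ with the following property. For every $0<\delta\le1/4$, there are data $g$ with $\|g-Ax^\dagger\|\le\delta$ such that*
$$\operatorname{dist}\big(x^\dagger,\ \overline{\operatorname{span}}\{g,Ag,A^2g,\dots\}\big)\ge\tfrac14\delta^{1/3}.$$
*Hence (1.3), GMRES and iterated Lavrentiev regularization, started at $0$, have error at least $\delta^{1/3}/4$ under every choice of parameters and stopping rule.*

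*Proof.* Let $\Phi x^\dagger$ be the indicator of $[\pi/2,\pi]$. Since $\sin(t/2)\ge1/\sqrt2$ there, $x^\dagger$ lies in the range of every $G^\nu$.

Take $\beta=(\delta/2)^{2/3}\le1/4$ and $k$ as in (3.6). On $[\pi/2,\pi]$ the denominator in (3.6) lies in $[1,4]$. Therefore
$$\tfrac13\sqrt\beta\le\langle x^\dagger,k\rangle\le2\sqrt\beta.$$
The data $g=Ax^\dagger-\beta\langle x^\dagger,k\rangle k$ have noise at most $2\beta^{3/2}=\delta$. They lie in the invariant subspace $k^\perp$, whose distance from $x^\dagger$ is at least $\sqrt\beta/3\ge\delta^{1/3}/4$.

All the listed methods stay in the closed Krylov space of $g$. For GMRES this holds by definition. For (1.3), we have $x_{n+1}\in\operatorname{span}\{x_n,a_n\}$ whenever $x_{n+1}$ is defined. For Lavrentiev regularization, $(\gamma I+A)^{-1}$ is a norm convergent power series in $S$ for every $\gamma>0$. ∎
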